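# The Rank Pricing Problem: all the set packing facets, with compact formulations for few or single-peaked lists

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the Rank Pricing Problem, a company prices $n$ products for customers who have $M$ different budgets and buy the first product they can afford in a preference list. Calvete, Domínguez, Galé, Labbé and Marín characterized the clique facets of the set packing polytope of this problem. We describe the whole polytope, for every instance, by an extended formulation and a necessary and sufficient facet condition. The description is exponential in general. However, apart from two inequalities per original variable, it has size $O(Mn^d)$ when there is a fixed number $d$ of different lists, and $O(Mn^3)$ when the lists are single-peaked. In both cases all the facets can be separated, and the pricing problem solved, in polynomial time. Both sizes are optimal in the worst case, the first one provided that $M\ge n$. We also determine the families of lists for which cliques always suffice, and prove that separating the clique inequalities alone is NP-hard with four customers.

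**Keywords:** Rank Pricing Problem, Set Packing, Facets, Extended Formulations

## 1 Introduction

A company that sells substitutable products cannot price them one at a time, since a customer who cannot afford one of them may turn to another. The Rank Pricing Problem (RPP) represents this behaviour by giving each customer a budget and a list of products. The customer buys the first affordable product of the list, and the company looks for the prices of maximum revenue.

The model is due to Rusmevichientong et al. [16], and Aggarwal et al. [1] solve it in polynomial time when the order of the prices is prescribed. Calvete et al. [3] give integer formulations and observe that part of their constraints form a set packing problem. Their main result [3, Theorems 5.5 and 5.7] lists the maximal cliques of the associated graph $G=(V,E)$, and hence the clique facets of its set packing polytope $P(G)$. Later work extends the formulations to ties and capacities, see Domínguez et al. [6] and Domínguez [5]. We are not aware of earlier results on the remaining facets of $P(G)$ or on the complexity of separation.

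In this paper we pass from the clique facets to all the facets. Theorems 3.4 and 3.5 give an extended formulation of $P(G)$ and a facet criterion, both valid for every instance. The formulation has $2|V|+|A|$ inequalities, where $A$ is the arc set of a recursion on the prices. With $n$ products and $M$ budgets, we obtain the following bounds. The last column applies to every linear extended formulation of $P(G)$.

| Lists | Number of arcs | Worst-case lower bound |
|---|---|---|
| arbitrary | $(n+1)2^nM$ | superpolynomial in the size of $G$ |
| single-peaked | $(n+1)n^2M$ | $\Omega(Mn^3)$, for $n,M\ge3$ |
| at most $d$ different ones | $(4d+3)(n+1)^dM$ | $Mn^d/(d+1)^{O(d)}$, for $M\ge n\ge\max\{6,d(d+1)\}$ |

The additional facets are needed as soon as a list with three products is shared by customers with suitable budgets (Theorem 5.1). Moreover, the complete family can be easier to handle than the cliques: with four customers it is separable in polynomial time, whereas separating the cliques is NP-hard (Theorem 5.2).

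Several of our tools are borrowed. The passage from a recursion to a flow formulation is that of Martin et al. [14], and Capelli et al. [4] use a related construction for multilinear polytopes. Splitting a ranking-based instance into independent components appears in Aouad et al. [2], who study assortment optimization with fixed prices, including quasi-convex lists. The lower bounds rest on the method of Yannakakis [17] and on the unique disjointness inequalities of Fiorini et al. [9]. What is specific to the RPP is the recursion over price levels, its compression for $d$ lists, and the instances showing that neither can be improved.

Section 2 introduces the set packing subproblem and Section 3 describes its polytope. Section 4 contains the lower bounds, and Section 5 the comparison with the clique inequalities. The revenue is incorporated in Section 6, and Section 7 concludes.

## 2 The set packing subproblem

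We write $[m]=\{1,\dots,m\}$. Let $I$ be a set of $n$ products, $K$ a set of customers and $b^1<\dots<b^M$ their different budgets. Customer $k$ has budget $b^{\sigma(k)}$ and a nonempty list of distinct products, best first. We call $\sigma(k)$ the *level* of $k$. The products of the list form the set $S^k$, and those preceding $i$ form $B(k,i)$. As in [3], every product belongs to some list.

**Definition 2.1.** A *prefix* is the set of products of a nonempty initial segment of a list. An instance is *single-peaked* if the products are given on a line or a circle in such a way that every prefix is an interval.

The variable $v_i^\ell$ indicates that product $i$ has price $b^\ell$, and $x_i^k$, $i\in S^k$, that $k$ buys $i$. The set packing constraints of [3] are

$$\sum_{i\in S^k}x_i^k\le1,\quad \sum_{\ell=1}^M v_i^\ell\le1,\quad \sum_{i:\,j\in B(k,i)}x_i^k+\sum_{\ell\le\sigma(k)}v_j^\ell\le1,\quad x_i^k+\sum_{\ell>\sigma(k)}v_i^\ell\le1. \tag{1}$$

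The graph $G=(V,E)$ of [3, Proposition 5.1] has one node per variable and the following edges:

- $v_i^\ell v_i^{\ell'}$ for $\ell\neq\ell'$;
- $x_i^kv_i^\ell$ for $\ell>\sigma(k)$;
- $x_i^kv_j^\ell$ for $j\in B(k,i)$ and $\ell\le\sigma(k)$;
- $x_i^kx_j^{k'}$ for $j\in B(k,i)$ and $\sigma(k')\le\sigma(k)$, where $k'=k$ is allowed.

A *packing* is a set of pairwise nonadjacent nodes, and $P(G)$ is the convex hull of the incidence vectors $y=(v,x)$ of the packings. It is full-dimensional. It is also down-monotone, that is, $0\le y'\le y\in P(G)$ implies $y'\in P(G)$.

A *price vector* is a vector of levels $\pi\in[M+1]^I$, where $M+1$ means that the product is not offered. It *realizes* $v_i^\ell$ if $\pi_i=\ell$. It realizes $x_i^k$ if $\pi_i\le\sigma(k)$ and $\pi_j>\sigma(k)$ for all $j\in B(k,i)$. Let $V(\pi)$ be the set of realized nodes.

**Lemma 2.2.** *A set of nodes is a packing if and only if it is contained in some $V(\pi)$.*

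*Proof.* A node is realized exactly when each $\pi_i$ lies in a certain nonempty interval of $[M+1]$. The four rules above say that two nodes are adjacent if and only if their intervals are disjoint for some product. Since pairwise intersecting intervals have a common point, the statement follows product by product. □

**Remark 2.3.** The preprocessing of [3] deletes the $x$-nodes of the richest customers. This amounts to taking a face of $P(G)$, so our formulations remain valid with those variables set to zero. Our lower bounds and counterexamples do not use such nodes, except in Theorem 5.2, where a fifth and richer customer can be added.

## 3 Complete description of the set packing polytope

### 3.1 A recursion on the prices

**Definition 3.1.** A *system* consists of finitely many states, one of which is the root $s_0$, and a finite set $A$ of arcs. Each arc $\alpha$ has a tail state, a possibly empty set $H(\alpha)$ of head states, and a label $\Lambda(\alpha)\subseteq V$. The set $\delta(s)$ of arcs with tail $s$ is nonempty for every $s$, and the tail-to-head relation is acyclic.

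A *derivation* from $s$ consists of an arc $\alpha\in\delta(s)$ and one derivation from each state of $H(\alpha)$. Its *vector* is the sum of the incidence vectors of the labels it uses. The system is *exact* if the vectors of the derivations from $s_0$ are precisely the incidence vectors of the sets $V(\pi)$.

We shall assign prices in increasing order and split the unpriced products into groups that no longer interact.

**Definition 3.2.** A partition of $D\subseteq I$ is *admissible* if every prefix contained in $D$ lies within one part. Given an admissible partition $\Pi(D)$ of each $D\subseteq I$, with $\Pi(\emptyset)=\emptyset$, a *block family* is a family $\mathcal C$ of nonempty subsets of $I$ such that $I\in\mathcal C$ and $\Pi(C\setminus\{i\})\subseteq\mathcal C$ whenever $i\in C\in\mathcal C$.

Let $K(C)$ be the set of customers whose first product is in $C$. For $k\in K(C)$, let $g(k,C)$ be the first product of the list of $k$ that is outside $C$, if there is one. The system of a block family $\mathcal C$ has states $(C,\ell)\in\mathcal C\times[M]$, root $(I,1)$, and the following arcs with tail $(C,\ell)$.

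- For each $i\in C$, a *pricing arc* with heads $(C',\ell)$, $C'\in\Pi(C\setminus\{i\})$, and label
$$\Lambda_{i\ell}=\{v_i^\ell\}\cup\{x_i^k: k\in K(\{i\}),\ \sigma(k)\ge\ell\}.$$
- A *waiting arc* with head $(C,\ell+1)$, or no head if $\ell=M$, and label
$$\{x^k_{g(k,C)}: k\in K(C),\ \sigma(k)=\ell,\ g(k,C)\text{ exists}\}.$$

**Proposition 3.3.** *The system of a block family $\mathcal C$ is exact and has at most $(n+1)M|\mathcal C|$ arcs.*

*Proof.* The count is clear. The system is acyclic because every arc decreases $|C|$ or increases $\ell$.

For $\rho\in\{\ell,\dots,M+1\}^C$, let $\bar\rho$ be the price vector that extends $\rho$ with level 1 outside $C$. Let $W(C,\ell,\rho)$ consist of the $v$-nodes in $V(\bar\rho)$ of the products of $C$, and the $x$-nodes in $V(\bar\rho)$ of the customers $k\in K(C)$ with $\sigma(k)\ge\ell$. We distinguish two cases.

1. *All entries of $\rho$ exceed $\ell$.* A customer of level $\ell$ can afford exactly the products outside $C$. Hence $W(C,\ell,\rho)$ is the disjoint union of the waiting label and $W(C,\ell+1,\rho)$, the latter being taken as empty if $\ell=M$.

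2. *$\rho_i=\ell$ for some $i\in C$.* We claim that $W(C,\ell,\rho)$ is the disjoint union of $\Lambda_{i\ell}$ and the sets $W(C',\ell,\rho|_{C'})$, $C'\in\Pi(C\setminus\{i\})$. This is clear for the $v$-nodes. Let $k\in K(C)$ with $\sigma(k)\ge\ell$. If the first product of $k$ is $i$, then $k$ buys $i$, as recorded in $\Lambda_{i\ell}$. Otherwise $k\in K(C')$ for exactly one part $C'$. If $g(k,C')$ exists, then
$$g(k,C')=i\quad\text{or}\quad g(k,C')\notin C, \tag{2}$$
since otherwise the prefix ending at $g(k,C')$ would lie in $C\setminus\{i\}$ and meet two parts. Thus $k$ can afford $g(k,C')$ under the extensions of both $\rho$ and $\rho|_{C'}$. These extensions agree on all the earlier products of the list, and on the whole list if $g(k,C')$ does not exist. So $k$ makes the same decision under both.

Every $\rho$ falls under one of the cases. Conversely, arbitrary vectors $\rho$ chosen at the heads of an arc combine into a vector of the corresponding case. By induction, the vectors of the derivations from $(C,\ell)$ are precisely the incidence vectors of the sets $W(C,\ell,\rho)$. Finally, $W(I,1,\pi)=V(\pi)$. □

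### 3.2 Characterization of all the facets

We associate with an exact system the following constraints:

$$\sum_{\alpha\in\delta(s)}f_\alpha-\sum_{\alpha:\,s\in H(\alpha)}f_\alpha=\mathbb 1[s=s_0]\qquad\text{for every state }s,\tag{3a}$$

$$f_\alpha\ge0\qquad\forall\alpha\in A,\tag{3b}$$

$$0\le y_u\le\sum_{\alpha:\,u\in\Lambda(\alpha)}f_\alpha\qquad\forall u\in V.\tag{3c}$$

**Theorem 3.4.** *For every instance and every exact system, $P(G)$ is the projection of (3) onto the $y$-variables.*

*Proof.* The vector that counts the uses of each arc in a derivation from $s_0$ satisfies (3a)–(3b). By Lemma 2.2 and exactness, every packing therefore lies in the projection.

Conversely, every solution $f$ of (3a)–(3b) is a convex combination of such count vectors, as in [14]. Indeed, put $F_s=\sum_{\alpha\in\delta(s)}f_\alpha$. Build a random derivation from $s_0$ by choosing, at each occurrence of a state $s$, the arc $\alpha\in\delta(s)$ with probability $f_\alpha/F_s$. By (3a), only states with $F_s>0$ occur. Induction in topological order, again using (3a), shows that the expected number of occurrences of $s$ is $F_s$ and that of $\alpha$ is $f_\alpha$.

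Hence the upper bounds in (3c) form a convex combination of incidence vectors of sets $V(\pi)$. This point belongs to $P(G)$, and so does $y$ by down-monotonicity. □

For $\omega\in\mathbb R^V$, write $\omega(\alpha)=\sum_{u\in\Lambda(\alpha)}\omega_u$. Given $\omega\ge0$, define recursively

$$\varphi_\omega(s)=\max_{\alpha\in\delta(s)}\Big\{\omega(\alpha)+\sum_{s'\in H(\alpha)}\varphi_\omega(s')\Big\}.\tag{4}$$

An arc is *critical* if it attains the maximum in (4) and its tail can be reached from $s_0$ through arcs that also do so.

**Theorem 3.5.** *Given an exact system and a nonzero $\omega\ge0$, the inequality*

$$\sum_{u\in V}\omega_uy_u\le\varphi_\omega(s_0)\tag{5}$$

*is valid for $P(G)$. It defines a facet if and only if*

1. *every node $u$ with $\omega_u=0$ belongs to the label of a critical arc, and*
2. *the multiples of $\omega$ are the only vectors $\omega'\in\mathbb R^V$ that vanish wherever $\omega$ does and for which the following equations have a solution $\psi$:*
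$$\psi(s)=\omega'(\alpha)+\sum_{s'\in H(\alpha)}\psi(s')\qquad\text{for all }s\text{ and all critical }\alpha\in\delta(s).$$

*Furthermore, every facet of $P(G)$ other than those given by $y_u\ge0$ belongs to family (5).*

*Proof.* The number $\varphi_\omega(s)$ is the maximum weight of a derivation from $s$. By Lemma 2.2, $\varphi_\omega(s_0)$ is thus the maximum weight of a packing, and it is positive. This proves validity. It also proves the last statement, because the remaining facets of a full-dimensional down-monotone polytope have nonnegative normals.

A derivation from $s_0$ is optimal if and only if all its arcs are critical, and every critical arc occurs in an optimal derivation. The packings that satisfy (5) with equality, which we call tight, arise from the node sets of optimal derivations by deleting nodes of weight zero. If condition 1 fails for $u$, all of them lie in the further hyperplane $y_u=0$, and (5) is not a facet.

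Assume condition 1. Inequality (5) is a facet if and only if every $\omega'$ that is constant on the tight packings is a multiple of $\omega$. If $\omega_u=0$, there are two tight packings that differ only in $u$. So $\omega'$ is constant on the tight packings if and only if it vanishes wherever $\omega$ does and is constant on the optimal derivations from $s_0$.

It remains to see that this last property is equivalent to the existence of $\psi$. If $\psi$ exists, adding the equations over an optimal derivation shows that its $\omega'$-weight is $\psi(s_0)$. Conversely, suppose that this weight is constant, and let $s$ be reachable through critical arcs. Any two optimal derivations from $s$ can be exchanged inside an optimal derivation from $s_0$, so they have the same $\omega'$-weight. Taking this value as $\psi(s)$ solves the equations. □

The facets of [3, Theorems 5.5 and 5.7] are those with $\omega\in\{0,1\}^V$ and $\varphi_\omega(s_0)=1$. For them, condition 1 expresses the maximality of the clique.

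**Example 3.6.** Let customers $1,2,3$ have levels $1,2,3$ and lists $(1,2,3)$, $(1,2)$, $(1)$. The nodes of

$$x_2^2+v_2^3+v_2^1+x_3^1+v_1^1\le2\tag{6}$$

induce a cycle in the order written, so (6) is valid. The price vectors $(3,1,1)$, $(3,2,1)$, $(2,3,1)$, $(1,3,2)$ and $(1,1,3)$ realize the five nonadjacent pairs of this cycle, which forces equal coefficients in condition 2. Together they realize every node of $G$, which gives condition 1. Hence (6) is a facet. □

### 3.3 Size of the description

**Theorem 3.7.** *There is an exact system with at most*

(a) *$(n+1)2^nM$ arcs, for every instance;*

(b) *$(n+1)n^2M$ arcs, if the instance is single-peaked;*

(c) *$(4d+3)(n+1)^dM$ arcs, if there are at most $d$ different lists.*

*Proof.* For (a), apply Proposition 3.3 with the trivial partitions and all the nonempty subsets of $I$. For (b), partition each set into its maximal intervals and let $\mathcal C$ consist of all the intervals, of which there are at most $n^2$.

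For (c), let $L_1,\dots,L_d$ be the lists. Let $\Pi(D)$ consist of the union of the prefixes contained in $D$, if it is nonempty, and of the remaining products of $D$ as singletons. This partition is admissible. For $a\in\prod_q\{0,\dots,|L_q|\}$, let $U(a)$ be the union over $q$ of the first $a_q$ products of $L_q$. The nonempty sets $U(a)$ and the singletons form a block family.

Proposition 3.3 would now give one factor $n$ too many. We save it by replacing the pricing arcs of the blocks with $|C|\ge2$ by paths through shared auxiliary states. These are $\mathrm{search}(a,q,\ell)$ for $a_q\ge1$ and $\mathrm{clean}(a,q,\ell)$ for $a_q<|L_q|$. Write $L_q(p)$ for the $p$-th product of $L_q$ and $\mathbf e_q$ for the $q$-th unit vector. The new arcs are the following, with empty labels unless one is stated.

- *From $(C,\ell)$ with $|C|\ge2$.* For each $r$, let $a_r$ be the length of the longest initial segment of $L_r$ within $C$, so that $C=U(a)$. There is an arc to $\mathrm{search}(a,q,\ell)$ for each $q$ with $a_q\ge1$.
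- *From $\mathrm{search}(a,q,\ell)$.* Let $h=L_q(a_q)$. One arc has label $\Lambda_{h\ell}$ and head $\mathrm{clean}(a-\mathbf e_q,q,\ell)$. If $a_q\ge2$, a second arc has head $\mathrm{search}(a-\mathbf e_q,q,\ell)$, and also head $(\{h\},\ell)$ when $h\notin U(a-\mathbf e_q)$.
- *From $\mathrm{clean}(a,q,\ell)$.* Let $i=L_q(a_q+1)$. There is a single arc. If $i\notin U(a)$, its head is $(U(a),\ell)$, or it has none when $U(a)=\emptyset$. Otherwise, let $r$ be the least index such that $i$ is among the first $a_r$ products of $L_r$, and let $h=L_r(a_r)$. Note that $r\ne q$. The arc then has head $\mathrm{clean}(a-\mathbf e_r,q,\ell)$, and also head $(\{h\},\ell)$ when $h\neq i$ and $h\notin U(a-\mathbf e_r)$.

A passage from $(C,\ell)$ through the auxiliary states collects exactly one nonempty label $\Lambda_{i\ell}$, with $i\in C$, and every $i\in C$ is possible. At its end, each $a_r$ is the length of the longest initial segment of $L_r$ within $C\setminus\{i\}$. Every product other than $i$ that has left $U(a)$ on the way has appeared exactly once as a singleton head. Thus the passage has the same label and the same resulting blocks as the pricing arc of $i$. Since $\sum_ra_r$ decreases between auxiliary states, the new system is acyclic and exact.

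For each $(a,\ell)$ there are at most $d+1$ arcs from a block with $|C|\ge2$, $2d$ arcs from search states and $d$ arcs from clean states. The singletons add $2nM\le2(n+1)^dM$ arcs. □

**Corollary 3.8.** *For single-peaked instances, and for instances with a fixed number of different lists, one can decide in polynomial time whether a rational point $\bar y$ belongs to $P(G)$ and, if not, find a violated facet.*

*Proof.* The systems of Theorem 3.7(b) and (c) can be built in polynomial time. The inequalities $y_u\ge0$ are facets, so assume $\bar y\ge0$. The polytope $\Omega=\{\omega\ge0:\varphi_\omega(s_0)\le1\}$ is the projection of

$$\omega\ge0,\qquad\psi(s_0)\le1,\qquad\psi(s)\ge\omega(\alpha)+\sum_{s'\in H(\alpha)}\psi(s')\quad\forall s,\ \alpha\in\delta(s).$$

By linear programming, find the lexicographically largest maximizer $\omega$ of $\omega\cdot\bar y$ over $\Omega$. It is a vertex of $\Omega$, and $\bar y\in P(G)$ if and only if $\omega\cdot\bar y\le1$.

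By duality, $\omega$ is dominated by a convex combination of normals of facets (5), scaled to right-hand side 1. This combination is also a maximizer, so it equals $\omega$. Being a vertex, $\omega$ is one of these normals. □

## 4 Lower bounds on the size of a description

The *extension complexity* $\operatorname{xc}(P)$ is the least number of inequalities in a linear system whose solution set has $P$ as an affine image. It does not increase when passing to faces or affine images. We use two classical results.

- **Yannakakis [17], see also [9].** If finitely many affine functions are nonnegative on $P$, the matrix of their values at finitely many points of $P$ is a sum of at most $\operatorname{xc}(P)+1$ nonnegative matrices of rank one.
- **Erdős and Rado [8].** A *sunflower* is a family of distinct sets whose pairwise intersections all coincide. Every family of more than $D!\,\kappa^D$ sets of size $D$ contains a sunflower with $\kappa+1$ members.

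Let $X_1,\dots,X_D$, $D\ge2$, be disjoint sets of sizes $m_1,\dots,m_D\ge1$. We identify $t\in X_1\times\dots\times X_D$ with the set of its entries. Let $Q(m_1,\dots,m_D)$ be the convex hull, over all $t$, of the vectors of *pair indicators* $\mathbb 1[t_s=p,\,t_r=p']$, where $s<r$, $p\in X_s$ and $p'\in X_r$.

Bounds of the same kind as the next one appear in Lee et al. [13, Section 7] and Gajarský et al. [10]. We need the exact exponent and sets of unequal sizes, so we give a direct proof. The use of sunflowers in lower bounds goes back to Razborov [15].

**Lemma 4.1.** $\operatorname{xc}(Q(m_1,\dots,m_D))+1\ge m_1\cdots m_D\big/\big((D!)^2(3D)^{D+1}\big)$.

*Proof.* For $T\subseteq X_1\cup\dots\cup X_D$ we have

$$(|T\cap t|-1)^2=1-\sum_{p\in T}\mathbb 1[p\in t]+2\sum_{\{p,p'\}\subseteq T,\ p\ne p'}\mathbb 1[p,p'\in t].$$

Each $\mathbb 1[p\in t]$ is a sum of pair indicators, so this defines a nonnegative affine function on $Q$. Consequently, the pairs $(T,t)$ with $T\cap t=\emptyset$ are covered by at most $\operatorname{xc}(Q)+1$ rectangles $\mathcal T\times\mathcal B$, none of which contains a pair with $|T\cap t|=1$.

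Let $T$ contain each element independently with probability $1/D$. Give each rectangle the weight $\sum_{t\in\mathcal B}\Pr[T\in\mathcal T\mid T\cap t=\emptyset]$. The weights add up to at least $m_1\cdots m_D$, so it suffices to bound the weight of one rectangle.

For $t\in\mathcal B$, let $\kappa(t)$ be the size of a largest sunflower in $\mathcal B$ containing $t$. For its other members $t'$, the sets $t'\setminus t$ are nonempty and pairwise disjoint. A set of size $j\in[D]$ meets $T$ exactly once with probability $\frac jD(1-\frac1D)^{j-1}\ge\varepsilon:=\frac1{3D}$. If $T\cap t=\emptyset$ and $T\in\mathcal T$, none of these $\kappa(t)-1$ independent events occurs. Hence $t$ contributes at most $(1-\varepsilon)^{\kappa(t)-1}$.

By the theorem of Erdős and Rado, at most $D!\,\kappa^D$ members of $\mathcal B$ have $\kappa(t)=\kappa$. The weight is therefore at most

$$D!\sum_{\kappa\ge1}\kappa(\kappa+1)\cdots(\kappa+D-1)(1-\varepsilon)^{\kappa-1}=(D!)^2\varepsilon^{-(D+1)}.\qquad\square$$

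We now show that $d$ lists can produce all the pair indicators of $d+1$ independent choices.

**Theorem 4.2.** *There is an absolute constant $c$ such that, for all $d\ge1$ and $M\ge n\ge\max\{6,d(d+1)\}$, some instance with $n$ products, $M$ budgets, $d$ lists and $dM$ customers satisfies*

$$\operatorname{xc}(P(G))\ge Mn^d/(d+1)^{cd}.$$

*Proof.* Put $m=\lfloor n/(d(d+1))\rfloor$ and $m_1=M-(d-1)m-2$. Then $m\ge n/(2d(d+1))$. Since $(d-1)m\le n/6$, we also have $m_1\ge M/2$. By Lemma 4.1, it suffices to find an instance in which a face of $P(G)$ maps linearly onto $Q(m_1,m,\dots,m)$ with $D=d+1$.

*The instance.* Divide the levels $1,\dots,M-1$ into consecutive bands

$$J_{d+1}=\{1\}<J_d<\dots<J_1,$$

with $|J_1|=m_1$ and $|J_s|=m$ for $2\le s\le d$. Let $\lambda(s,p)$ be the $p$-th smallest level of $J_s$. The products are the triples $(q,s,p)\in[d]\times[d+1]\times[m]$, and those with given $q$ and $s$ form the *group* $(q,s)$. List $L_q$ has three consecutive sections:

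- the *front*, with the products $(q,s,p)$, $s\le q$, in lexicographic order of $(p,s)$;
- the *middle*, with the products $(r,q,p)$, $r\ne q$, in any order;
- the *back*, with the products $(q,s,p)$, $s>q$, in lexicographic order of $(p,s)$.

There is a customer $(q,\ell)$ with list $L_q$ and level $\ell$ for all $q\in[d]$ and $\ell\in[M]$. Any further products needed to reach $n$ are appended to $L_1$ and fixed at level $M$. They play no other role.

*The face.* First impose the following conditions, each of which sets valid inequalities to equality.

(i) Every product has exactly one level in $[M]$. The level of $(q,s,p)$ is in $J_s\cup\{M\}$. For $2\le s\le d$, the level of $(s,s,p)$ is $\lambda(s,p)$ or $M$.

(ii) Every customer $(q,\ell)$ with $\ell<M$ buys a product with first index $q$. Customer $(q,\max J_s)$ buys in group $(q,s)$. The variables of the customers $(q,M)$ are zero.

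At a vertex of this face, $v$ determines a price vector. By Lemma 2.2, $x$ gives the actual purchases of the customers of level below $M$.

Call a product *active* if its level is below $M$. By (ii), every group has at least one active product. This is a linear inequality valid on the face, and we set it to equality for every group. Let $(q,s,p_{qs})$ be the active product of group $(q,s)$ and $\ell_{qs}$ its level. Both $p_{qs}$ and $\ell_{qs}$ are now linear functions of $v$. At every vertex,

$$p_{qs}\le p_{q,s+1}\quad(s\in[d]\setminus\{q\}),\qquad\ell_{rq}\ge\ell_{qq}\quad(r,q\in[d]).\tag{7}$$

For the first inequality, customer $(q,\max J_s)$ can afford the active products of groups $(q,s)$ and $(q,s+1)$. They lie in the same section of $L_q$, and the customer buys the former. For the second, if $\ell_{rq}<\ell_{qq}$, then customer $(q,\ell_{rq})$ can afford nothing in the front and something in the middle, contrary to (ii). Let $F$ be the face obtained by setting all of (7) to equality.

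*The vertices of $F$.* Given a vertex, define $t\in[m_1]\times[m]^d$ by $\ell_{ss}=\lambda(s,t_s)$ for $s\in[d]$, and $t_{d+1}=p_{12}$. By (i) and the equalities in (7),

$$\ell_{qs}=\lambda(s,t_s)\ \ (s\le d),\qquad p_{qs}=t_q\ \ (q\ge2,\ s\le q),\qquad p_{1s}=t_{d+1}\ \ (s\ge2).\tag{8}$$

Every $t$ arises in this way. To see it, define the active products and their levels by (8), with $\ell_{q,d+1}=1$ and with $p_{qs}=1$ in the remaining cases. Then (i) holds and (7) holds with equality. A customer $(q,\ell)$ with $\ell<M$ can afford exactly the active products whose second index is at least some $s^*\le d+1$, where $s^*=s$ if $\ell=\max J_s$. Within the front, and within the back, the active products are ordered by their second index. If $s^*\le q$, the customer therefore buys in group $(q,s^*)$. If $s^*>q$, nothing in the front or the middle is affordable, and the purchase is again in group $(q,s^*)$. So (ii) holds.

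*The projection.* By (8), at the vertices of $F$,

$$\mathbb 1[t_s=p,\,t_r=p']=v_{(r,s,p')}^{\lambda(s,p)}\qquad(1\le s<r\le d),$$

$$\mathbb 1[t_s=p,\,t_{d+1}=p']=v_{(1,s,p')}^{\lambda(s,p)}\qquad(2\le s\le d).$$

Finally, a customer $(1,\ell)$ with $\max J_2\le\ell<M$ buys $(1,2,t_{d+1})$ if $\ell<\lambda(1,t_1)$, and buys in group $(1,1)$ otherwise. Hence

$$\mathbb 1[t_1=p,\,t_{d+1}=p']=x_{(1,2,p')}^{(1,\lambda(1,p)-1)}-x_{(1,2,p')}^{(1,\lambda(1,p))}.$$

These formulas map $F$ linearly onto $Q(m_1,m,\dots,m)$. □

**Corollary 4.3.** *Fix $d$ and let $M\ge n\ge\max\{6,d(d+1)\}$. Among the instances with $n$ products, $M$ budgets, at most $d$ lists and no two identical customers, the largest value of $\operatorname{xc}(P(G))$ is $\Theta(Mn^d)$.*

*Proof.* These instances have $|V|\le(d+1)nM$. Apply Theorems 3.4, 3.7(c) and 4.2. □

Since $d$ is arbitrary, taking $M=n$ shows that no polynomial in $|V|$ bounds $\operatorname{xc}(P(G))$ over all instances.

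**Theorem 4.4.** *For all $n,M\ge3$, some instance with $n$ products, $M$ budgets and $nM$ customers is single-peaked on a line and satisfies $\operatorname{xc}(P(G))=\Omega(Mn^3)$.*

*Proof.* Let $I=[n]$. For $a\in[n]$ and $\ell\in[M]$, customer $(a,\ell)$ has level $\ell$ and list $(a,a+1,\dots,n,a-1,\dots,1)$. Divide $I$ into consecutive intervals $X_1<X_2<X_3$ of size at least $\lfloor n/3\rfloor$. Consider the face on which:

- every product has exactly one level, which belongs to $\{1,M\}$ for $X_1\cup X_3$ and to $\{2,\dots,M\}$ for $X_2$;
- all the customers of level below $M$ buy, and the variables of the others are zero;
- customer $(\min X_s,M-1)$ buys in $X_s$, for $s=1,2,3$.

On this face each $X_s$ has at least one product of level below $M$. Pass to the subface on which it has exactly one, say $t_s$, and let $t_4$ be the level of $t_2$. The vertices correspond to all the tuples $t\in X_1\times X_2\times X_3\times\{2,\dots,M-1\}$. Every function of a single $t_s$ is linear in $v$.

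For $a\le c$ and $\ell<M$, the affine function $N(a,c,\ell)=1-\sum_{i=a}^cx_i^{(a,\ell)}$ indicates that all the products $a,\dots,c$ have level above $\ell$. For $a\in X_1$, $h\in X_2$, $c\in X_3$ and $2\le\ell<M$, we get

$$\begin{aligned}
N(a,c,1)&=\mathbb 1[t_1<a,\,t_3>c], & N(a,\max X_2,\ell)&=\mathbb 1[t_1<a,\,t_4>\ell],\\
N(a,h,M-1)&=\mathbb 1[t_1<a,\,t_2>h], & N(\min X_2,c,\ell)&=\mathbb 1[t_3>c,\,t_4>\ell],\\
N(h,c,M-1)&=\mathbb 1[t_2<h,\,t_3>c], & v_h^\ell&=\mathbb 1[t_2=h,\,t_4=\ell].
\end{aligned}$$

Each family of threshold functions, together with the constant 1, spans all the functions of its variable. So every pair indicator of $t$ is affine on the face, and Lemma 4.1 with $D=4$ gives the bound. □

Here $|V|=O(Mn^2)$, so the bound is not caused by the number of variables.

## 5 Comparison with the clique inequalities

We first determine when the facets found in [3] are the only nontrivial ones, whatever the budgets.

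**Theorem 5.1.** *Let $\mathcal L$ be a finite set of lists. The clique and nonnegativity inequalities describe $P(G)$ for every instance whose lists belong to $\mathcal L$ if and only if every list of $\mathcal L$ has at most two products and the graph whose edges are the two-product lists is bipartite.*

*Proof.* *Necessity.* Take one customer for each list and each of the levels $1,2,3$. It suffices to find an induced cycle of length $2r+1\ge5$. The point with value $1/2$ on this cycle and 0 elsewhere satisfies all the clique inequalities, but a packing contains at most $r$ of its nodes.

If a list has at least three products, call the first three $1,2,3$. Its customers of levels 1 and 2 give the cycle of (6).

Otherwise, take an odd cycle of two-product lists, with one list per edge. For each of these lists select the $x$-node of its second product and its customer of level 1. If a product $i$ is first in one of its two lists and second in the other, the two selected nodes are adjacent. If it is first in both, insert $v_i^1$ between them. If it is second in both, insert $v_i^2$. The last two situations occur equally often, so we obtain an induced odd cycle.

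This cycle has length at least five unless the lists are $(i,j)$, $(j,h)$ and $(h,i)$. In that case, let $k,k',k''$ be customers with these lists and levels $2,1,1$. Then $x_j^k,v_j^3,v_j^1,x_h^{k'},x_i^{k''}$ is an induced cycle.

*Sufficiency.* Let $y\ge0$ satisfy the clique inequalities. Fix a product $i$, and let $R_{ui}\subseteq[M+1]$ be the interval to which node $u$ confines $\pi_i$. Consider

$$\min\Big\{\sum_\ell\mu_\ell:\ \mu\ge0,\ \sum_{\ell\in R_{ui}}\mu_\ell\ge y_u\ \ \forall u\in V\Big\}.$$

Interval matrices are totally unimodular. Hence the dual optimum is the $y$-weight of a set of nodes with pairwise disjoint intervals. These nodes are pairwise adjacent, so the optimum is at most 1. There is thus a probability distribution $\mu^i$ on $[M+1]$ with $\mu^i(R_{ui})\ge y_u$ for all $u$.

Let $\theta$ be uniform on $(0,1)$. Let $\pi_i$ be the $\theta$-quantile of $\mu^i$ on one side of the bipartition and its $(1-\theta)$-quantile on the other. A node $u$ that involves one product is realized with probability at least $y_u$. Any other node $u$ requires $\pi_i>\ell$ and $\pi_j\le\ell$, with $i$ and $j$ on opposite sides. These two events are nested, so $u$ is again realized with probability at least $y_u$. Therefore $y$ is dominated by the expected incidence vector of $V(\pi)$, and $y\in P(G)$. □

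The next reduction is inspired by the track layouts of graph subdivisions of Dujmović and Wood [7].

**Theorem 5.2.** *It is NP-complete to decide whether a nonnegative rational point satisfying (1) violates a clique inequality of $G$, even with four customers who have the same budget.*

*Proof.* Membership in NP is clear. We reduce from the NP-complete problem [11] of deciding whether a graph $\Gamma$ with at least one edge has a cut with at least $\kappa\ge1$ edges.

Let $(u_j,w_j)$, $j\in[r]$, list both orientations of every edge of $\Gamma$. Build a graph $\Gamma^*$ with a path $(u,1),\dots,(u,2r)$ for each vertex $u$ of $\Gamma$, and with a vertex $z_j$ adjacent to $(u_j,2j-1)$ and $(w_j,2j)$ for each $j$. Give $z_j$ weight 1, and give each path vertex $r+1$ times its degree in its path. Let $W$ be $r+1$ times the number of path edges.

An independent set that leaves a path edge uncovered has weight below $W$. Any other independent set takes, on each path, all the even or all the odd positions. It can contain $z_j$ exactly when the choice is even for $u_j$ and odd for $w_j$. So the maximum weight of an independent set is $W$ plus the size of a maximum cut of $\Gamma$.

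For $k=0,1,2$, let $Z_k=\{(u,h):h\equiv k \bmod 3\}$, in lexicographic order of $(h,u)$. Let $Z_3=\{z_1<\dots<z_r\}$. Each class is independent and has weight at most $W$. The edges between any two classes form an order-preserving matching.

The products are the vertices of $\Gamma^*$, and the customers are $k=0,1,2,3$. The list of $k$ starts with the products outside $Z_k$ that have no neighbour in $Z_k$. It continues with the products of $Z_k$ in order, each immediately followed by its neighbours.

Let $i\in Z_k$ and $j\in Z_{k'}$ with $k\ne k'$. The nodes $x_i^k$ and $x_j^{k'}$ are nonadjacent in $G$ if and only if $k$ ranks $i$ before $j$ and $k'$ ranks $j$ before $i$. This means that $j$ has a neighbour $i^*\ge i$ in $Z_k$ and $i$ has a neighbour $j^*\ge j$ in $Z_{k'}$. As the matching preserves order, it happens if and only if $ij$ is an edge of $\Gamma^*$. Hence the nodes $x_i^k$, $i\in Z_k$, induce the complement of $\Gamma^*$.

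Set each of these variables to the weight of $i$ divided by $W+\kappa-1$, and all the other variables to zero. This point satisfies (1), because $v=0$ and each class has weight at most $W$. It violates a clique inequality if and only if $\Gamma$ has a cut with at least $\kappa$ edges. □

This is consistent with Corollary 3.8, since the violated facet found there need not be a clique.

## 6 Linearising the revenue

Let $z_i^k$ be the amount that customer $k$ pays for product $i$. Let $P^z$ be the convex hull, over all price vectors $\pi$, of the points $(v,x,z)$ in which $(v,x)$ is the incidence vector of $V(\pi)$, and $z_i^k$ equals $b^{\pi_i}$ if $x_i^k=1$ and 0 otherwise. Some optimal solution of the RPP uses only budgets as prices [3, Proposition 2.1]. The RPP therefore consists in maximizing $\sum_{k,i}z_i^k$ over $P^z$.

**Proposition 6.1.** *For single-peaked instances, and for instances with a fixed number $d$ of different lists, $P^z$ has an extended formulation of polynomial size and the RPP can be solved in polynomial time.*

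*Proof.* Take the block family $\mathcal C$ of Theorem 3.7(b) or (c), with the system of Proposition 3.3. Let $\partial C$ be the set of the products $g(k,C)$, $k\in K(C)$, and let $\beta=\max_{C\in\mathcal C}|\partial C|$. With $d$ lists, $\beta\le d$. In the single-peaked case, each $g(k,C)$ is next to the interval $C$, so $\beta\le2$.

Add to each state $(C,\ell)$ a vector of $[M]^{\partial C}$ that records the levels of these products. We have $\partial I=\emptyset$. By (2), $\partial C'\subseteq\partial C\cup\{i\}$ for every head $(C',\ell)$ of the pricing arc of $i$. So the record of a tail, together with the level $\ell$ given to $i$, determines the records of the heads. Waiting arcs keep the record unchanged.

Each arc now determines the price paid in every purchase of its label. Thus $(v,x,z)$ is a linear function of the count vector of a derivation. By the proof of Theorem 3.4, $P^z$ is the image of (3a)–(3b) under this function. The system has at most $(n+1)M^{\beta+1}|\mathcal C|$ arcs. Recursion (4), with the revenue of each arc as its weight, gives optimal prices. □

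## 7 Conclusion

We have extended the characterization of the clique facets in [3] to a description of the entire set packing polytope of the RPP. The facet criterion is a test on a given coefficient vector rather than a closed-form list. For single-peaked lists and for a fixed number of lists, the description has polynomial size and yields exact separation and optimization. Its size has the best possible worst-case order, in the second case when $M\ge n$.

Two questions remain open: the optimal size for $d$ lists when $M$ is much smaller than $n$, and the complexity of separating cliques with three customers. We have not carried out computational experiments. A natural next step is to apply Corollary 3.8 to the customers of a few lists within a larger instance, since the resulting inequalities are valid for the whole instance.
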